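# An unknown index can double the dimension in pointwise estimation of reference curves

Claude

*Autonomous unpublished manuscript*

Reference curves with $p$ covariates are often estimated by assuming that the response depends on only $d<p$ unknown linear indices. We ask whether the curves can then be estimated as accurately as if the indices were known. The observations are independent, the error is measured at one interior covariate value, the conditional distribution has known smoothness $s$ at that value only, and no identifiability condition is imposed. If the covariate density is unknown and merely bounded above and below, the minimax rate is $(\log n/n)^{s/(2s+2d)}$ for $p>2d$ and $n^{-s/(2s+p)}$ for $p\le 2d$. The linearity condition of Sliced Inverse Regression does not improve these rates. If the density is known, the rate of dimension $d$ is recovered up to a logarithm. For a single index and an unknown density that is Hölder of order $\gamma$, the one-dimensional rate is attainable up to logarithms if and only if $\gamma\ge s/(4s+2)$.

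Key Words: Conditional quantiles, dimension-reduction subspace, matching, minimax rate, oracle property, reference curves.

## 1 Introduction

A clinician compares the measurement $Y$ of a patient with the reference interval $[q_{1-\alpha}(x),q_\alpha(x)]$, where $x\in\mathbb R^p$ collects the covariates of that patient and $q_\alpha(x)$ is the conditional quantile. The accuracy that matters is thus the accuracy at one value of $x$. With smoothness $s$ at that value, its best order is $n^{-s/(2s+p)}$ (Stone (1980), Chaudhuri (1991)), which is poor unless $p$ is small.

Gannoun, Girard, Guinot and Saracco (2004) proposed to replace $X$ by $d$ indices $\beta^TX$, estimated by Sliced Inverse Regression (SIR, Li (1991)), before smoothing. Their theorems concern consistency at a fixed $x$. In their simulations the method behaves like the oracle that is given $\beta$, whose rate is $n^{-s/(2s+d)}$. This raises the question of whether some method matches the oracle wherever the oracle works.

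Earlier results suggest that it does. When $\beta$ is well identified, it can be estimated at the parametric rate, by SIR under a linearity condition or by other methods under smoothness conditions (Hristache et al. (2001), Ma and Zhu (2012)). For integrated risk and a single index, Gaïffas and Lecué (2007) obtain the oracle rate by aggregation. The closest work concerns pointwise risk. Goldenshluger and Lepski (2008) reach the oracle rate up to a logarithm in Gaussian white noise. Lepski and Serdyukova (2014) do so in single-index regression with $p=2$, when the design density is known or smooth enough to be replaced by an estimate. Serdyukova (2026) proves lower bounds with a logarithmic price for several indices.

These pointwise results control the link function away from the point of interest, which the oracle does not need. We keep only what the oracle needs: a Taylor expansion at the point, and a design density bounded above and below near it. The price of not knowing $\beta$ then becomes a power of $n$. The effective dimension is exactly $\min(2d,p)$ (Theorem 1), and it returns to $d$ when the design is known (Theorem 2). For $d=1$ we find the exact smoothness of an unknown design at which the oracle exponent is restored (Theorem 3). Hölder continuity of order $1/4$ suffices for every $s$ and $p$.

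Section 2 presents the problem and Section 3 the estimators. The results are stated in Section 4 and proved in the Appendix.

## 2 Theoretical dimension-reduction context

### 2.1 Model and risk

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times[0,1]$. A real response can be brought into $[0,1]$ by a known increasing map. The point of interest is $x=0$, and $1\le d<p$, $s>0$ and $\alpha\in(0,1)$ are fixed. The model $Y\perp X\mid\beta^TX$ reads
$$F(y|x)=G(y,\beta^Tx),\tag{1}$$
where $\beta$ is a $p\times d$ matrix with orthonormal columns. We put
$$d^*=\min(2d,p),\qquad \gamma_s=\frac{s}{4s+2}.$$

An estimated reference limit $\hat q$, possibly randomized, is judged by its error in conditional coverage. For a class $\mathcal P$ of laws, let
$$R_n(\mathcal P)=\inf_{\hat q}\ \sup_{P\in\mathcal P}\ E\,|F(\hat q|0)-\alpha| .$$
The coverage error of a reference interval is at most the sum of the errors of its two limits.

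### 2.2 Two competing directions

The following informal example explains the results. Suppose that $p=2$ and that $Y$ depends on one coordinate, but we do not know which. A local average should be taken over one of the strips $\{|x_1|\le h\}$ and $\{|x_2|\le h\}$. Their intersection is valid in both cases, but it holds only about $nh^2$ observations.

If $X$ is uniform on a square, one can add the two strip averages and subtract the overall average. The wrong strip and the overall average cancel, and the variance is of order $1/(nh)$.

If the design is unknown, this cancellation can fail. A link that oscillates rapidly in $x_2$ looks like noise. A design that favours its crests inside the strip $\{|x_1|\le h\}$ raises the mean there, and so imitates an effect of $x_1$. The imitation works everywhere except on the intersection. Such synchronized perturbations of a design and a regression come from Robins and Ritov (1997) and Robins et al. (2009), who used them for semiparametric functionals.

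## 3 Estimation procedure

We do not try to estimate $\beta$. For each pair of candidates we build an estimator that is accurate when either member is correct.

### 3.1 Selection step

Put $\kappa=4/\gamma_s$. Let $\mathcal N$ be an $n^{-\kappa}$-net, in operator norm, of the $p\times d$ matrices with orthonormal columns, with $O(n^{\kappa pd})$ elements. Split the sample into groups of equal size $m\asymp n/\log n$. The number of groups is the first odd integer above $8(\kappa pd+3)\log n$.

For each unordered pair $B,B'\in\mathcal N$, possibly equal, let $T_{B,B'}(y)$ be an estimator of $F(y|0)$ based on $m$ observations. Let $\widetilde T_{B,B'}(y)$ be its median over the groups. Choose $\hat B=\hat B(y)$ to minimize the range of $B'\mapsto\widetilde T_{B,B'}(y)$, and set
$$\hat F(y)=\widetilde T_{\hat B,\hat B}(y),\qquad \hat q\in\arg\min_{y\in\{0,1/n,\dots,1\}}|\hat F(y)-\alpha|.\tag{2}$$
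The use of estimators indexed by pairs follows Goldenshluger and Lepski (2008). The median device is that of Nemirovsky and Yudin (1983).

### 3.2 Pairwise estimation step

Fix $y$ and write $\xi_i=\mathbb I_{\{Y_i\le y\}}$. Let $K$ be a smooth even function supported in $[-1/(8p),1/(8p)]$, with $\int K=1$ and $\int t^jK(t)\,dt=0$ for $1\le j<s$. Put $K_a(t)=K(t/a)/a$.

**(I) Arbitrary design.** Fit a polynomial in $x$ of degree less than $s$ to the $\xi_i$, by least squares on the ellipsoid
$$\mathcal E_{B,B'}=\{x:\ 4|x|^2+h^{-2}(|B^Tx|^2+|B'^Tx|^2)\le1\}.$$
Return its value at $0$, clipped to $[0,1]$.

**(II) Known design.** Take principal vectors of the two column spaces, that is, orthonormal bases $(b_j)$ and $(b'_j)$ with $b_j^Tb'_k=0$ for $j\ne k$. The spaces $\mathrm{span}(b_j,b_j')$ are mutually orthogonal. Let $\theta_j$ be the sine of the angle between $b_j$ and $b_j'$, and write $t_j=b_j^Tx$, $t_j'=b_j'^Tx$.

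Define $W(x)$ as the product of the following factors. Each $j$ with $\theta_j\ge h$ contributes
$$\theta_j\{K_h(t_j)K_{\theta_j}(t_j')+K_{\theta_j}(t_j)K_h(t_j')-K_{\theta_j}(t_j)K_{\theta_j}(t_j')\}.\tag{3}$$
Each $j$ with $\theta_j<h$ contributes $K_h(t_j)$. Each remaining orthonormal coordinate $u$ contributes $K(u)$, including the coordinate orthogonal to $b_j$ in a plane with $0<\theta_j<h$. Given an approximation $\hat\pi$ of the design density, return
$$\frac1m\sum_{i=1}^m\frac{(W*K_h^{\otimes p})(X_i)}{\hat\pi(X_i)}\,\xi_i .$$
This is a form of marginal integration (Linton and Nielsen (1995)).

**(III) Single index, unknown design.** Here the candidates are unit vectors $b,b'$, and $\theta$ is the sine of their angle. Put $h=m^{-1/(2s+1)}$ and $\Lambda=\log m$. If any step runs out of observations, return $0$.

- **Step 1 (localization).** Add to each $X_i$ an independent draw from a fixed smooth density supported in the unit ball, multiplied by $\tau=m^{-2/\gamma_s}$. If $\theta\le h$, return (I). Otherwise keep the observations in the box
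$$|b^Tx|\le\theta/8,\qquad |b'^Tx|\le\theta/8,\qquad |x^\perp|\le1/4,$$
where $x^\perp$ is the component orthogonal to $b$ and $b'$. Put $U=8b^TX/\theta$ and $V=8b'^TX/\theta$. Let $c_0>0$ be a constant such that the box has probability at least $4c_0\theta$. Form three disjoint subsamples of size $M=\lfloor c_0m\theta\rfloor$, and let $\bar\xi$ be the mean response in the first.

- **Step 2 (roughness tests).** For dyadic $\ell\le1$, let $D_\ell$ be the projection of $L^2[-1,1]$ on the Haar wavelets with support of length $\ell$, and let $D_\ell(u,u')$ be its kernel. From the second subsample compute
$$\hat e_\ell=\frac1{M(M-1)}\sum_{i\ne j}(\xi_i-\bar\xi)(\xi_j-\bar\xi)D_\ell(U_i,U_j).$$
Put $A=\theta^{\min(s,1)}$. Declare $U$ *rough* if, for some dyadic $\ell\in[m^{-2},1]$,
$$\hat e_\ell>\Lambda^3\{A^2\ell^{2\gamma_s}+M^{-1}\ell^{-1/2}\}.$$
Test $V$ in the same way. If only $U$ is rough, return $T_{b,b}$. If only $V$ is rough, return $T_{b',b'}$. Otherwise go to Step 3.

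- **Step 3 (alternating matching).** Put $\eta=h/\theta$ and $J=\lceil\Lambda^2\rceil$. Divide $[-1,1]$ into dyadic cells of length $\varepsilon\in[\Lambda^4/M,2\Lambda^4/M)$. Divide the third subsample into $4J+2$ equal batches, numbered from $0$.

  To build a chain, draw $u$ with density $|K_\eta|/\|K\|_1$ and put $\omega=\|K\|_1\,\mathrm{sign}\,K_\eta(u)$. Let $i_0$ be the first unused observation of batch $0$ whose $U$ lies in the cell of $u$. For $j=1,\dots,2J$, let $i_j$ be the first unused observation of batch $j$ that shares the $V$-cell of $i_{j-1}$ if $j$ is odd, or its $U$-cell if $j$ is even. Put
$$S=\omega\sum_{j=0}^{2J}(-1)^j\xi_{i_j}.$$
Let $\bar S$ be the average over $\lfloor\eta/\varepsilon\rfloor$ chains. Define $\bar S'$ from the other batches, with $U$ and $V$ exchanged. Return $\bar S+\bar S'-\bar\xi$.

Step 2 uses multiscale quadratic tests, as in Spokoiny (1996). Step 3 is a matching version of alternating conditional expectations (Breiman and Friedman (1985)). It reproduces the cancellation of Section 2.2 without estimating the design.

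## 4 Asymptotic properties

Let $L\ge L_0(p)$, where $L_0(p)$ is a sufficiently large constant.

**Assumptions**

**(A1)** Model (1) holds for some $\beta$.

**(A2)** On the unit ball, $X$ has a density $\pi$ with $1/L\le\pi\le L$.

**(A3)** For each $y$ there is a polynomial $Q_y$ of degree less than $s$ such that $|G(y,t)-Q_y(t)|\le L|t|^s$ for $|t|\le1$.

**(A4)** The function $F(\cdot|0)$ is $L$-Lipschitz on $\mathbb R$.

**(A5)** On the unit ball, $|\pi(x)-\pi(x')|\le L|x-x'|^\gamma$, for a given $\gamma\in(0,1]$.

**(LC)** $E(X|\beta^TX)$ is linear in $\beta^TX$.

Let $\mathcal P$ be the class defined by (A1)-(A4), and $\mathcal P_\gamma$ the subclass that also satisfies (A5).

**Comments on the Assumptions.** Assumption (A3) is the classical Taylor condition for estimation at a point (Sacks and Ylvisaker (1978), Stone (1980)). With $\beta$ known, the optimal rate on $\mathcal P$ is $n^{-s/(2s+d)}$. Assumption (A4) only serves to invert $\hat F$. Nothing is assumed about the eigenvalues of the SIR matrix. Below, $c$ and $C$ are positive constants depending only on $p,d,s,\alpha,L,\gamma$, and $n$ is large.

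**Theorem 1** *Under (A1)-(A4),*
$$R_n(\mathcal P)\asymp\begin{cases}(\log n/n)^{s/(2s+2d)},& p>2d,\\[2pt] n^{-s/(2s+p)},& d<p\le2d.\end{cases}$$
*The lower bound already holds on the laws in $\mathcal P$ that satisfy (LC) and have a positive $C^\infty$ density on $\mathbb R^p\times[0,1]$. If $\beta^TX$ is moreover known to consist of either the first $d$ or the last $d$ covariates, the risk is still at least $c\,n^{-s/(2s+d^*)}$.*

**Theorem 2** *Let $\hat\pi$ be a given function with values in $[1/L,L]$. Estimator (2), built from (II) with $h=m^{-1/(2s+d)}$, satisfies, under (A1)-(A4),*
$$E|F(\hat q|0)-\alpha|\le C(\log n/n)^{s/(2s+d)}+C\sup_{|x|\le1}|\hat\pi(x)-\pi(x)|.$$

**Theorem 3** *Let $d=1$ and $p\ge2$.*

*(i) If $\gamma\ge\gamma_s$, then $R_n(\mathcal P_\gamma)\le C(\log n)^Cn^{-s/(2s+1)}$.*

*(ii) If $\gamma<\gamma_s$, then $R_n(\mathcal P_\gamma)\ge c\,n^{-(s+2\gamma)/(2s+2)}$, even under (LC). This exponent is strictly smaller than $s/(2s+1)$.*

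*(iii) The bound in (i) also holds without (A5), on the laws in $\mathcal P$ for which every $G(y,\cdot)$ is Hölder of order $s/(2s+1)$ on $[-1,1]$ with constant $L$.*

**Example.** Take $p=10$ and $d=1$, as in one simulation of Gannoun et al. (2004), and $s=2$. The rate is $n^{-1/7}$ without dimension reduction and $n^{-2/5}$ for the oracle. With an unknown index it is $(\log n/n)^{1/3}$. The exponent $2/5$ is restored exactly when $\gamma\ge1/5$.

**Remark.** The lower bounds rely on laws whose index cannot be found from the sample. They do not contradict the good behaviour of plug-in methods when SIR has a clear signal. Theorem 3 shows that, for $d=1$, a polynomial loss requires both a rough design and a rough link. We do not determine the exact exponent for $0<\gamma<\gamma_s$, nor the threshold for $d\ge2$. The estimators use $s$ and $L$, and their exhaustive search is meant to establish the rates, not for routine use.

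## APPENDIX

For fixed $y$, write $g=G(y,\cdot)$ and $Q=Q_y$, so that $Q(0)=F(y|0)$. Since $0\le g\le1$, (A3) implies that the coefficients of $Q$ are bounded by $C$.

### Three lemmas

**Lemma 1** *Suppose that some $B_*\in\mathcal N$ satisfies $P(|T_{B_*,B'}(y)-F(y|0)|\le\delta)\ge3/4$ for all $B'\in\mathcal N$ and all $y$. Then $E|F(\hat q|0)-\alpha|\le6\delta+C/n$.*

*Proof.* By Hoeffding's inequality, each $\widetilde T_{B_*,B'}(y)$ is within $\delta$ of $F(y|0)$ except with probability $n^{-\kappa pd-3}$. With probability at least $1-C/n$, this holds for all $B'$ and all grid points $y$.

On that event the range at $B_*$ is at most $2\delta$, and hence so is the range at $\hat B$. Since pairs are unordered,
$$|\hat F(y)-F(y|0)|\le|\widetilde T_{\hat B,\hat B}-\widetilde T_{\hat B,B_*}|+|\widetilde T_{B_*,\hat B}-F(y|0)|\le3\delta.$$
By (A4), some grid point has $|F(y|0)-\alpha|\le L/n$. The definition of $\hat q$ gives the result. ∎

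**Lemma 2** *Let $\mathcal E$ be an ellipsoid centred at $0$, with volume $|\mathcal E|$, on which $1/L\le\pi\le L$. Suppose that, for each $y$ in a set $\mathcal Y$, the function $F(y|\cdot)$ is within $\delta$ on $\mathcal E$ of a polynomial of degree less than $s$ with value $a_y\in[0,1]$ at $0$. Then the clipped least squares estimates $\hat a_y$ based on $m$ observations satisfy*
$$E\sup_{y\in\mathcal Y}|\hat a_y-a_y|\le C\{\delta+(m|\mathcal E|)^{-1/2}\}.$$

*Proof.* Use linear coordinates in which $\mathcal E$ is the unit ball. Let $\mathbf z(x)$ be the vector of monomials of degree less than $s$ in these coordinates, set to zero outside $\mathcal E$. Put
$$\Gamma=E[\mathbf z(X)\mathbf z(X)^T]/|\mathcal E|,\qquad v_y=E[\mathbf z(X)\mathbb I_{\{Y\le y\}}]/|\mathcal E|.$$
The eigenvalues of $\Gamma$ lie in $[c,C]$, and $|v_y|\le C$. The constant coefficient of $\Gamma^{-1}v_y$ is $a_y+O(\delta)$.

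The empirical versions satisfy
$$E\|\hat\Gamma-\Gamma\|+E\sup_y|\hat v_y-v_y|\le C(m|\mathcal E|)^{-1/2}.$$
For the supremum, symmetrize, order the $Y_i$ and apply Doob's inequality. When $\|\hat\Gamma-\Gamma\|\le c/2$, we have $|\hat\Gamma^{-1}\hat v_y-\Gamma^{-1}v_y|\le C(\|\hat\Gamma-\Gamma\|+|\hat v_y-v_y|)$. Otherwise the clipped error is at most $1\le C\|\hat\Gamma-\Gamma\|$. ∎

We now construct the laws used in the lower bounds. Let $\pi_0$ be the standard normal density on $\mathbb R^p$, and $w(y)=1-2y$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth and radial, equal to $0$ for $|t|\le1/2$ and to $1$ for $|t|\ge1$. Put $k=1-\chi^2$. Choose a smooth compactly supported $\phi$ with $\sum_{z\in\mathbb Z^d}\phi(t-z)^2=1$. With independent uniform signs $\zeta_z$, put
$$\sigma(t)=\sum_z\zeta_z\,\phi(t/\varepsilon-z).$$
Then $|\sigma|\le C$, $E\sigma(t)=0$ and $E\sigma(t)^2=1$.

Let $0<\varepsilon\le h\le\lambda\le1$, let $a>0$ be small, and put $\delta=a^2h^s$. Let $B,B'$ be $p\times d$ matrices with orthonormal columns, such that each column of $B$ is either a column of $B'$ or orthogonal to all of them. Write $t=B^Tx$ and $t'=B'^Tx$. On $\mathbb R^p\times[0,1]$ define
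$$\begin{aligned}
p_0&=\pi_0(x)\{1+\delta k(t/h)w(y)\},\\
p_\sigma&=\pi_0(x)\{1+a(h/\lambda)^sk(t/h)\chi(t'/\lambda)\sigma(t')\}\{1+a\lambda^s\chi(t'/\lambda)\sigma(t')w(y)\}.
\end{aligned}$$
Averaging over the signs gives
$$\bar p:=E_\sigma p_\sigma=p_0-\delta\,\pi_0(x)k(t/h)k(t'/\lambda)w(y).\tag{4}$$
Let $Z_\sigma=\int p_\sigma$. Denote by $P_0$, $P_\sigma$ and $\bar P$ the laws with densities $p_0$, $p_\sigma/Z_\sigma$ and $\bar p$.

**Lemma 3** *For small $a$, the laws $P_0$ and $P_\sigma$ belong to $\mathcal P$, satisfy (LC) and have positive $C^\infty$ densities. If $n^2\varepsilon^d\le1$, then*
$$\|E_\sigma P_\sigma^n-\bar P^n\|_1\le C_1n\varepsilon^{d/2},$$
*where $C_1$ does not depend on $a$.*

*Proof.* For small $a$, all factors in braces lie in $[1/2,3/2]$. This gives positivity and (A2). Under each law,
$$F(y|x)=y+r(x)\,y(1-y),$$
with $r=\delta k(t/h)$ for $P_0$ and $r=a\lambda^s\chi(t'/\lambda)\sigma(t')$ for $P_\sigma$. So (A4) holds, and (A1) holds with $\beta=B$ and $\beta=B'$ respectively. In the first case $|r-\delta|\le a^22^s|t|^s$, and in the second $|r|\le Ca|t'|^s$. This gives (A3) with constant polynomials.

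Under $P_0$ the covariate is normal. Under $P_\sigma$ its density is invariant under the reflection $x\mapsto2B'B'^Tx-x$, so $E(X|B'^TX)=B'B'^TX$. Thus (LC) holds in both cases.

Let $\Omega$ be the set of samples in which no two of the points $t_i'/\varepsilon$ lie in the support of the same $\phi(\cdot-z)$. Under $\bar P$ the covariate has density $\pi_0$, so $\bar P^n(\Omega^c)\le Cn^2\varepsilon^d$. On $\Omega$, distinct observations involve distinct signs, and therefore $E_\sigma p_\sigma^{\otimes n}=\bar p^{\otimes n}$. Comparing total masses gives
$$\|E_\sigma p_\sigma^{\otimes n}-\bar p^{\otimes n}\|_1\le2\bar P^n(\Omega^c)+E|Z_\sigma^n-1|.$$
Normalizing $p_\sigma$ adds at most a further $E|Z_\sigma^n-1|$.

Finally, $Z_\sigma-1=\sum_zc_z\zeta_z$, with $\max|c_z|\le C\varepsilon^d$ and $\sum|c_z|\le C$. Hence $EZ_\sigma^{2n}\le Ee^{2n(Z_\sigma-1)}\le e^{Cn^2\varepsilon^d}$, while $EZ_\sigma^n\ge1$ by Jensen's inequality. It follows that $E(Z_\sigma^n-1)^2\le Cn^2\varepsilon^d$. ∎

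At $x=0$, the conditional distribution function is $y+\delta y(1-y)$ under $P_0$ and $y$ under every $P_\sigma$. For any $q\in[0,1]$,
$$|q-\alpha|+|q+\delta q(1-q)-\alpha|\ge c\delta.$$
Le Cam's argument therefore gives, for any mixture $\mathbb M$ of the laws $P_\sigma^n$ (possibly with varying $B'$) and any class $\mathcal P'$ containing $P_0$ and these laws,
$$R_n(\mathcal P')\ge c\,\delta\,\{1-\tfrac12\|\mathbb M-P_0^n\|_1\}.\tag{5}$$

### Proof of Theorem 1

*Upper bound.* If $p\le2d$, apply Lemma 2 to the whole sample and the ball of radius $n^{-1/(2s+p)}$, and invert as in (2).

If $p>2d$, use (I) with $h=m^{-1/(2s+2d)}$. The matrix $BB^T+B'B'^T$ has rank at most $2d$ and norm at most $2$, so $|\mathcal E_{B,B'}|\ge ch^{2d}$. Let $B_*\in\mathcal N$ be nearest to $\beta$. On $\mathcal E_{B_*,B'}$ we have $|\beta^Tx|\le2h$, so $F(y|x)=Q(\beta^Tx)+O(h^s)$ there. Lemma 2 and Markov's inequality verify the hypothesis of Lemma 1 with $\delta=Ch^s$.

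*Lower bound with two candidates.* Let $B$ consist of the first $d$ coordinate vectors and $B'$ of the last $d$. Take $\lambda=h=n^{-1/(2s+d^*)}$ and $\varepsilon=n^{-4}$. By (4),
$$\int(\bar p-p_0)^2/p_0\le C\delta^2h^{d^*}=Ca^4/n.$$
Hence $\|\bar P^n-P_0^n\|_1^2\le e^{Ca^4}-1$, which is at most $1/4$ for small $a$. Lemma 3 and (5) give the bound $c\,n^{-s/(2s+d^*)}$. This settles the case $p\le2d$ and the last assertion.

*The logarithm for $p>2d$.* Keep $B$ and $\varepsilon$, and take $\lambda=h=(\log n/n)^{1/(2s+2d)}$. Let $\mathbf e_i$ be the coordinate vectors and $N=\lfloor h^{-1/2}\rfloor$. For $j=1,\dots,N$, put
$$B_j'=\big(\mathbf e_{d+1},\dots,\mathbf e_{2d-1},\ \cos(j/N)\,\mathbf e_{2d}+\sin(j/N)\,\mathbf e_{2d+1}\big).$$
Let $\bar p_j$ be the corresponding densities, and put $I_{jl}=\int(\bar p_j-p_0)(\bar p_l-p_0)/p_0$, which is nonnegative.

By (4), $I_{jj}\le C\delta^2h^{2d}$. Two planar strips of width $2h$ at an angle of at least $1/N$ meet in area at most $Ch^2N$. Thus $I_{jl}\le C\delta^2h^{2d+1/2}$ for $j\ne l$. Consequently
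$$\begin{aligned}
\Big\|\frac1N\sum_j\bar P_j^n-P_0^n\Big\|_1^2&\le\frac1{N^2}\sum_{j,l}(1+I_{jl})^n-1\\
&\le \frac{n^{Ca^4}}N+\exp(Ch^{1/2}\log n)-1 .
\end{aligned}$$
This tends to $0$ when $a$ is a small constant. Lemma 3 and (5) give $R_n\ge ch^s$. ∎

### Proof of Theorem 2

The change of variables from the $j$th plane to $(t_j,t_j')$ has Jacobian $\theta_j$. Hence the factor (3) has bounded $L^1$ norm and supremum at most $C/h$. Its marginals in $t_j$ and in $t_j'$ both equal $K_h$.

If $\theta_j<h$, both $|t_j|$ and $|t_j'|$ are at most $h$ on the support of $W$. The corresponding factors integrate any polynomial of degree less than $s$ in $t_j$, or in $t_j'$, to its value at $0$.

It follows that $W$ is supported in the ball of radius $1/2$, with $\|W\|_1\le C$ and $\|W\|_2^2\le Ch^{-d}$. Moreover, the image of $W(x)\,dx$ under $B^T$, and also under $B'^T$, is supported in a ball of radius $Ch$ and integrates polynomials of degree less than $s$ to their value at $0$.

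The convolution of $x\mapsto g(\beta^Tx)$ with $K_h^{\otimes p}$ has the form $g_h(\beta^Tx)$. The function $g_h$ is $C/h$-Lipschitz, and $g_h(t)=Q(t)+O(h^s)$ for $|t|\le Ch$. Let $B_*\in\mathcal N$ be nearest to $\beta$, so that $\|B_*-\beta\|\le h^{s+1}$. For any pair containing $B_*$,
$$\int(W*K_h^{\otimes p})(x)\,g(\beta^Tx)\,dx=\int W(x)\,g_h(B_*^Tx)\,dx+O(h^s)=Q(0)+O(h^s).$$
Thus (II) has bias at most $C(h^s+\sup|\hat\pi-\pi|)$ and variance at most $C/(mh^d)$. Chebyshev's inequality and Lemma 1 finish the proof. ∎

### Proof of Theorem 3

**Part (i).** On the unit ball, (A5) implies the same condition with exponent $\gamma_s$ and constant $2L$. We may thus take $\gamma=\gamma_s$. Then
$$\gamma<\tfrac14,\qquad 2\gamma\le\min(s,1),\qquad s-4s\gamma=2\gamma,\qquad m^{-2\gamma}=h^s=(mh)^{-1/2}.\tag{6}$$
We write $\lesssim$ for an inequality up to a factor $C\Lambda^C$. "With high probability" means with probability tending to one, uniformly in the law, the pair and $y$.

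Let $b_*\in\mathcal N$ be nearest to $\beta$. By Lemma 1, it suffices to show that (III) has error $\lesssim h^s$ with high probability for every pair containing $b_*$. The construction is symmetric, so we take $b=b_*$.

*1. Reduction to $\beta=b$.* Convolving $g(\beta^Tx)$ with the density of the added noise gives a function $g_\tau(\beta^Tx)$, where $0\le g_\tau\le1$ and $g_\tau$ is $C/\tau$-Lipschitz. On $\{|x|\le1/2\}$, the perturbed covariate has density $\pi(x)+O(\tau^\gamma)$ by (A5). Since $|b-\beta|\le\tau^2$, its joint density with the event $\xi=1$ is
$$\pi(x)g_\tau(\beta^Tx)+O(\tau^\gamma)=\pi(x)g_\tau(b^Tx)+O(\tau^\gamma).$$
The estimator ignores observations outside this ball, and $m\tau^\gamma=1/m$. At a cost of $O(1/m)$ in total variation, we may therefore suppose that the design is $\pi$ and the regression is $g_\tau(b^Tx)$. Also,
$$|g_\tau(t)-Q(t)|\le C(|t|^s+h^s),\qquad|t|\le1/2.\tag{7}$$

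*2. Small angles.* Let $\theta\le h$. The matrix $bb^T+b'b'^T$ has rank at most two, and its second eigenvalue is at most $\theta^2$. So $|\mathcal E_{b,b'}|\ge ch$, and Lemma 2 with (7) gives an expected error of $O(h^s)$. This covers $T_{b,b}$ in particular.

*3. The rescaled problem.* From now on $\theta>h$. The box lies in the ball of radius $1/2$ and has volume of order $\theta$. With high probability it contains $3M$ observations, and $M^{-1/2}\le Ch^s$.

The linear map from $(u,v)$ to the component of $x$ in $\mathrm{span}(b,b')$ has bounded norm. Hence, conditionally on the box, $(U,V)$ has a density $f$ on $[-1,1]^2$ with $c\le f\le C$ and with $\gamma$-Hölder constant at most $C$. All expectations below refer to this conditional law.

We have $E(\xi|U,V)=H(U)$, where $H(u)=g_\tau(\theta u/8)$. By (7), $H$ is a polynomial with derivative $O(\theta)$, plus a remainder that is $O(\theta^s)$. Therefore
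$$\|D_\ell H\|_2\le C(\theta^s+\theta\ell).\tag{8}$$
The oscillation of $H$ is at most $CA$, and $M^{-1/2}\le CA$. So $\sup|H-\bar\xi|\le A\Lambda$ with high probability.

*4. The tests.* Condition on such a value of $\bar\xi$. The statistic $\hat e_\ell$ has mean $e_\ell=\|D_\ell z\|_2^2$, where $z=(H-\bar\xi)f_U$. Its kernel has second moment at most $C/\ell$, and the first projection of its kernel has second moment at most $Ce_\ell$. Its variance is thus at most $C\{e_\ell/M+1/(M^2\ell)\}$. Apply Chebyshev's inequality to each of the $O(\Lambda)$ scales. With high probability, at all of them,
$$|\hat e_\ell-e_\ell|\le\Lambda\{(e_\ell/M)^{1/2}+M^{-1}\ell^{-1/2}\}\le\tfrac12e_\ell+2\Lambda^2M^{-1}\ell^{-1/2}.\tag{9}$$

The same holds for the test of $V$, with $z$ replaced by $v\mapsto\int(H(u)-\bar\xi)f(u,v)\,du$. This function is $\gamma$-Hölder with constant $CA\Lambda$, so its energy at scale $\ell$ is at most $CA^2\Lambda^2\ell^{2\gamma}$. Hence $V$ is not declared rough.

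If $U$ is declared rough, the output is $T_{b,b}$ and we are done. Otherwise (9) gives $\|D_\ell z\|_2\lesssim A\ell^\gamma+M^{-1/2}\ell^{-1/4}$. On each interval of length $\ell$, the density $f_U$ is within $C\ell^\gamma$ of a constant that is at least $c$. Comparing Haar coefficients yields $\|D_\ell H\|_2\le C\|D_\ell z\|_2+CA\Lambda\ell^\gamma$, and so
$$\|D_\ell H\|_2\lesssim A\ell^\gamma+M^{-1/2}\ell^{-1/4},\qquad m^{-2}\le\ell\le1.\tag{10}$$
It remains to show that the matching estimator is accurate for every $H$ satisfying (10).

*5. The error of one match.* Let $\Pi_U$ and $\Pi_V$ denote conditional expectation given the cell of $U$ and the cell of $V$. Put
$$\Delta=\sup_v\big|E[(H-\Pi_UH)(U)\mid V=v]\big|.$$
The expectation equals $\int H\rho_v$, where, on a cell $I$,
$$\rho_v(u)=f(u|v)-f_U(u)\,\frac{P(U\in I\mid V=v)}{P(U\in I)}.$$
On each cell, $\rho_v$ has integral zero and $\gamma$-Hölder constant at most $C$. Thus $\rho_v=\sum_{\ell\le\varepsilon}D_\ell\rho_v$, with $\|D_\ell\rho_v\|_2\le C\ell^\gamma$. Consequently
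$$\Delta\le C\sum_{\ell\le\varepsilon}\ell^\gamma\|D_\ell H\|_2 .$$

Put $\ell_*=M^{-2}\theta^{-4s}$, which is at least $m^{-2}$ and satisfies $M^{-1/2}\ell_*^{-1/4}=\theta^s$. Use (10) for $\ell\ge\ell_*$ and (8) for $\ell<\ell_*$. Since $0<\gamma<1/4$, summing the geometric series gives
$$\Delta\lesssim A\varepsilon^{2\gamma}+\theta^s\ell_*^\gamma+\theta\varepsilon .$$
Now $\theta\varepsilon\lesssim1/m$. By (6), $A\varepsilon^{2\gamma}\le(\theta\varepsilon)^{2\gamma}\lesssim h^s$, and $\theta^s\ell_*^\gamma=(\theta/M)^{2\gamma}\le Ch^s$. We conclude that
$$\Delta\lesssim h^s.\tag{11}$$

*6. The chains are independent.* Each batch is searched through only one of the two coordinates. Given the cells of that coordinate, the observations falling in a cell are independent draws from the corresponding conditional law. Extend each such list to an infinite independent list. The chains built from the infinite lists are independent and identically distributed. They coincide with the actual chains unless an actual list is exhausted.

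By Chernoff's bound, with high probability every cell of every batch contains at least $c\Lambda^2$ observations. A chain requests a given cell in a given batch with probability at most $C\varepsilon/\eta$. The total demand for that cell is therefore binomial with mean at most $C$, and it exceeds $c\Lambda^2$ with probability at most $Ce^{-c\Lambda^2}$. There are at most $m$ lists, so with high probability none is exhausted.

We may thus work with independent chains. Each has $|S|\le CJ$, and their number is at least $c\,mh/\Lambda^4$. Hence, with high probability,
$$|\bar S-ES|+|\bar S'-ES'|+|\bar\xi-EH|\lesssim h^s.\tag{12}$$

*7. The alternating sums telescope.* Put $\psi_0=\Pi_U\{K_\eta(U)/f_U(U)\}$. Put $\psi_j=\Pi_V\psi_{j-1}$ for odd $j$ and $\psi_j=\Pi_U\psi_{j-1}$ for even $j\ge2$. By construction,
$$E(\omega\xi_{i_j})=E(\psi_jH),\qquad E\psi_j=1,\qquad E|\psi_j|\le\|K\|_1 .$$
Pair each odd $j$ with $j+1$, and use the self-adjointness of $\Pi_U$:
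$$ES=E(\psi_0H)-\sum_{j\text{ odd}}E\{\psi_j(H-\Pi_UH)\}.$$
For odd $j$, the function $\psi_j$ depends on $V$ only, so the sum is $O(J\Delta)$. Since $\varepsilon\le\eta$, (7) gives $\Pi_UH(u)=Q(\theta u/8)+O(h^s+\theta\varepsilon)$ for $|u|\le\eta$. As $E(\psi_0H)=\int K_\eta\,\Pi_UH$, we obtain
$$ES=Q(0)+O(h^s+\theta\varepsilon+J\Delta).\tag{13}$$

For the other chains, define $\psi_j'$ with $U$ and $V$ exchanged. Now $\psi_j'$ depends on $V$ only when $j$ is even. Pair each even $j<2J$ with $j+1$:
$$ES'=E(\psi'_{2J}H)+\sum_{j\text{ even},\,j<2J}E\{\psi_j'(H-\Pi_UH)\}.$$
Since $f\ge c\,f_Uf_V$, Doeblin's argument shows that each step multiplies $E|\psi_j'-1|$ by at most $1-c$. Therefore
$$ES'=EH+O(m^{-1}+J\Delta).\tag{14}$$
Relations (11)-(14) give $|\bar S+\bar S'-\bar\xi-Q(0)|\lesssim h^s$ with high probability. This proves (i).

**Part (ii).** Apply Lemma 3 with $B=\mathbf e_1$, $B'=\mathbf e_2$ and
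$$h^s=n^{-(s+2\gamma)/(2s+2)},\qquad\lambda=h\,n^{2\gamma/s},\qquad\varepsilon=c_1n^{-2},$$
where $c_1\le1$ satisfies $C_1c_1^{1/2}\le1/2$. The condition $\gamma<\gamma_s$ is equivalent to $(s+2\gamma)/(2s+2)<s/(2s+1)$. It also ensures that $\varepsilon\le h\le\lambda\le1$.

The relative perturbation of $\pi_0$ in $p_\sigma$ is bounded by $Ca\,n^{-2\gamma}$, and its gradient by $Ca\,n^{-2\gamma}/\varepsilon$. Its $\gamma$-Hölder constant is thus at most $Ca\,c_1^{-\gamma}$. For small $a$, the laws $P_0$ and $P_\sigma$ therefore belong to $\mathcal P_\gamma$.

By (4),
$$\int(\bar p-p_0)^2/p_0\le C\delta^2h\lambda=Ca^4/n .$$
So $\|\bar P^n-P_0^n\|_1\le1/2$ for small $a$. Lemma 3 then gives $\|E_\sigma P_\sigma^n-P_0^n\|_1\le1$, and (5) yields $R_n(\mathcal P_\gamma)\ge ch^s$.

**Part (iii).** Use (III) without the added noise and without the tests. The Hölder condition on $g$ gives $|g(\beta^Tx)-g(b_*^Tx)|\le Cm^{-2}$ for $|x|\le1/2$. This replaces the reduction in item 1 of Part (i), with $g$ in place of $g_\tau$. The same condition gives (11) directly:
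$$\Delta\le\sup|H-\Pi_UH|\le C(\theta\varepsilon)^{s/(2s+1)}\lesssim h^s.$$
Items 2, 6 and 7 use the design only through its upper and lower bounds, and apply unchanged. ∎

## REFERENCES

Breiman, L., and Friedman, J. H. (1985), "Estimating Optimal Transformations for Multiple Regression and Correlation", *Journal of the American Statistical Association*, 80, 580-598.

Chaudhuri, P. (1991), "Nonparametric Estimates of Regression Quantiles and their Local Bahadur Representation", *The Annals of Statistics*, 19, 760-777.

Gaïffas, S., and Lecué, G. (2007), "Optimal Rates and Adaptation in the Single-Index Model Using Aggregation", *Electronic Journal of Statistics*, 1, 538-573.

Gannoun, A., Girard, S., Guinot, C., and Saracco, J. (2004), "Sliced Inverse Regression in Reference Curves Estimation", *Computational Statistics and Data Analysis*, 46, 103-122. Manuscript version: "Dimension-Reduction in Reference Curves Estimation".

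Goldenshluger, A., and Lepski, O. (2008), "Universal Pointwise Selection Rule in Multivariate Function Estimation", *Bernoulli*, 14, 1150-1190.

Hristache, M., Juditsky, A., Polzehl, J., and Spokoiny, V. (2001), "Structure Adaptive Approach for Dimension Reduction", *The Annals of Statistics*, 29, 1537-1566.

Lepski, O., and Serdyukova, N. (2014), "Adaptive Estimation under Single-Index Constraint in a Regression Model", *The Annals of Statistics*, 42, 1-28.

Li, K. C. (1991), "Sliced Inverse Regression for Dimension Reduction" (with discussion), *Journal of the American Statistical Association*, 86, 316-342.

Linton, O., and Nielsen, J. P. (1995), "A Kernel Method of Estimating Structured Nonparametric Regression Based on Marginal Integration", *Biometrika*, 82, 93-100.

Ma, Y., and Zhu, L. (2012), "A Semiparametric Approach to Dimension Reduction", *Journal of the American Statistical Association*, 107, 168-179.

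Nemirovsky, A. S., and Yudin, D. B. (1983), *Problem Complexity and Method Efficiency in Optimization*, New York, Wiley.

Robins, J. M., and Ritov, Y. (1997), "Toward a Curse of Dimensionality Appropriate (CODA) Asymptotic Theory for Semi-Parametric Models", *Statistics in Medicine*, 16, 285-319.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009), "Semiparametric Minimax Rates", *Electronic Journal of Statistics*, 3, 1305-1321.

Sacks, J., and Ylvisaker, D. (1978), "Linear Estimation for Approximately Linear Models", *The Annals of Statistics*, 6, 1122-1137.

Serdyukova, N. (2026), "Pointwise Minimax Lower Bounds under a Multi-Index Constraint: The Price of an Unknown Orientation", arXiv:2610.19208.

Spokoiny, V. G. (1996), "Adaptive Hypothesis Testing Using Wavelets", *The Annals of Statistics*, 24, 2477-2498.

Stone, C. J. (1980), "Optimal Rates of Convergence for Nonparametric Estimators", *The Annals of Statistics*, 8, 1348-1360.
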